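# The range of smoothness preserved by translation invariant soft-threshold denoising

Claude

*Autonomous unpublished manuscript*

## Abstract

We study soft-thresholding of the full periodic translation invariant wavelet transform of $N$ samples in Gaussian white noise. The wavelet is a Daubechies wavelet with $D$ vanishing moments and $L^p$ smoothness exponent $\alpha_p$. For $1\le p\le\infty$ and $D\ne3,4$ we prove that, with probability tending to one, the estimate is at least as smooth as the signal in $B^s_{p,q}$ whenever
$$1/p<s<\min(D,\alpha_p+2).$$
The thresholds for which this holds are exactly those with $N\log\log N\cdot Q(t_N)\to0$, where $t_N$ is measured in units of the noise level and $Q$ is the normal tail. They include $\sqrt{2\log N}$. For such thresholds of order $\sqrt{\log N}$, the estimate fails for every $s>\min(D,\alpha_p+2)$, however the estimated values are interpolated. For $D=3,4$, for $p<1$, and for Triebel–Lizorkin spaces with $s>\max(1/p,1/q)$, we obtain larger ranges than were known, without proving them optimal.

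## 1 Introduction

Donoho [7] proved that soft-thresholding in an orthogonal wavelet basis yields, with probability tending to one, a function at least as smooth as the unknown signal. Smoothness is measured there in Besov and Triebel–Lizorkin spaces whose order $s$ lies below the regularity of the wavelet. Translation invariant denoising [4, 12] averages this estimate over all shifts of the basis, and its output looks smoother.

Berkner and Wells [2, Theorem 6.4] gave a version of Donoho's theorem for the translation invariant transform with $L$ levels. For noise level $\sigma$ they use the threshold $\sigma\sqrt{2(1+\delta_L)\log((L+1)N)}$, where $\delta_L$ is the largest correlation between two coefficients. Their range is $1/p<s<\min(Reg(\phi),D-1)$, where $Reg(\phi)$ is the number of continuous derivatives of the scaling function. They state a larger range in the special case that thresholding removes every wavelet coefficient.

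Haltmeier and Munk [10, Theorems 1.5 and 4.9] lowered the threshold. For continuously differentiable wavelets they show that the transformed noise stays below $\sigma(\sqrt{2\log N}+(x+c)/\sqrt{2\log N})$ with asymptotic probability at least $\exp(-e^{-x})$, for a constant $c$. Like that of [7], their smoothness estimate rests on the fact that thresholding shrinks the moduli of the coefficients.

Two questions remain. How much smoothness does the averaging gain when wavelet coefficients survive? And which thresholds are large enough? We treat both for the periodic transform of full depth $L=\log_2N$.

The main result, Theorem 5.2, carries the smoothness estimate past the regularity of the wavelet, with no assumption on which coefficients survive. The gain comes from the regularity of the thresholded coefficients as a function of the shift, which their moduli do not record. For $D\ne3,4$ and $1\le p\le\infty$ the range is $1/p<s<\min(D,\alpha_p+2)$, and Theorem 6.1 shows that the upper bound cannot be raised. The result includes the wavelets with $D=1,2$, for which the range in [2] is empty. Theorem 5.1 identifies the admissible thresholds.

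The regularity of truncated functions was studied by Bourdaud and Meyer [3], Oswald [13] and Savaré [15]. Lemma 5.2 below is a discrete form of a convexity argument from that theory. Limit laws related to Theorem 5.1 are known for Gaussian scan statistics over all window lengths; see [11].

Sections 2 and 3 collect properties of the wavelets and of their discrete filters. Section 4 relates differences of sequences to smoothness of their interpolants. Section 5 contains the analysis of the noise and the main theorem, and Section 6 the negative results. Section 7 lists what is left open.

## 2 Daubechies wavelets and their smoothness exponents

Let $\phi,\psi$ be a real orthonormal Daubechies scaling function and wavelet [5], supported in $[0,2D-1]$. Both are bounded, $\psi$ has exactly $D$ vanishing moments, and
$$\sum_{i\in\mathbb Z}\phi(x-i)=1,\qquad \sum_{i\in\mathbb Z}|\hat\psi(2^i\xi)|^2=1\quad\text{a.e.}\tag{1}$$
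We write $\Delta_hF=F(\cdot+h)-F$ for functions and for sequences. The letters $c,C$ denote positive constants independent of $N$ and of the level. For $1\le p\le\infty$ put
$$\alpha_p=\sup\{\beta\ge0:\ \psi\in B^\beta_{p,\infty}(\mathbb R)\}.$$
By compact support $\alpha_p$ is nonincreasing in $p$, and by Sobolev embedding $\alpha_1\le\alpha_p+1$. Clearly $Reg(\phi)\le\alpha_\infty$. We call $\beta$ *$p$-admissible* if $\beta=0$ or $0<\beta<\alpha_p$. In that case
$$\|\Delta_\delta^m\psi\|_p\le C|\delta|^{\min(\beta,m)}\qquad(|\delta|\le1,\ m=0,1,2,\dots).\tag{2}$$

The Sobolev exponents $\alpha_2$ for $D=1,\dots,6$ are $0.5,\ 1,\ 1.415,\ 1.775,\ 2.096,\ 2.388$, the last four truncated [8]. Moreover $\alpha_2>2$ for all $D\ge5$. For $D\le8$ this follows from the values in [8]. For $D\ge9$ it follows from the decay $|\hat\phi(\xi)|\le C|\xi|^{-D+(D-1)\log_2\sqrt3}$ of [5, Section 7.1].

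Define
$$s^*(p)=\min\Big\{D,\ \max\big\{\alpha_p+\min(2,\alpha_2),\ \alpha_1+\min(1,\alpha_2)\big\}\Big\}.\tag{3}$$
We have $\alpha_1=1$ for $D=1$ and $\alpha_1\ge\alpha_2=1$ for $D=2$. Together with the facts above this gives
$$s^*(p)=\min(D,\alpha_p+2)\qquad\text{for }D\ne3,4.\tag{4}$$

Let $\Psi(y)=\langle\psi,\psi(\cdot-y)\rangle$. Put $\omega=1$ if $D=1$ and $\omega=2$ otherwise, so that $\omega/2=\min(1,\alpha_2)$.

**Lemma 2.1** *We have $1-|\Psi(y)|\ge c\min(1,|y|)^\omega$, and*
$$\Gamma_*:=\sup_{i\in\mathbb Z\setminus\{0\},\ y\in\mathbb R}|\langle\psi,2^{i/2}\psi(2^i(\cdot-y))\rangle|<1.$$

**Proof:** For fixed $i$ the inner product is a continuous, compactly supported function of $y$. Unless $i=y=0$, its two factors have different supports, so the Cauchy–Schwarz inequality is strict. The inner product is also at most $2^{-|i|/2}\|\psi\|_1\|\psi\|_\infty$ in modulus. This proves the second claim, and the first away from $y=0$.

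Near $0$ we have $1-\Psi(y)=3|y|$ for $D=1$. For every $D$ and small $y$,
$$1-\Psi(y)=\frac1{2\pi}\int(1-\cos y\xi)|\hat\psi(\xi)|^2d\xi\ge cy^2.\qquad\square$$

## 3 The discrete transform and its filters

Let $N=2^J$. We identify vectors in $\mathbb R^N$ with $N$-periodic sequences. For $1\le j\le J$ we always write $n=2^j$ and $\ell=J-j$. Iterating the scaling equation shows that the translation invariant wavelet coefficients at level $j$ are
$$R_jx(k)=n^{1/2}\sum_{i\in\mathbb Z}\gamma_i^{(j)}x_{k+i},\qquad \gamma^{(j)}_i=\int\psi(y)\phi(ny-i)\,dy.\tag{5}$$
The filter $\gamma=\gamma^{(j)}$ is supported in $[0,(2D-1)n]$ and annihilates polynomials of degree less than $D$. At depth $J$ all scaling coefficients equal $\sqrt N\bar x$, where $\bar x$ is the mean of $x$. The inversion formula [2, Eq.(8)] becomes
$$x=\bar x+\sum_{j=1}^J2^{-j}R_j^TR_jx.\tag{6}$$

**Lemma 3.1**

1. *If $\beta$ is $\rho$-admissible, $m\ge0$ and $1\le h\le n$, then*
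$$\|\Delta_h^m\gamma\|_{l^\rho}\le Cn^{1/\rho-1}(h/n)^{\min(\beta,m)}.$$
2. *As $j\to\infty$, $\sum_i\gamma_iE(i/n)\to\int\psi E$, uniformly for $E$ in any family that is bounded and equicontinuous on bounded sets.*

**Proof:** We have $\Delta_h^m\gamma_i=\int\Delta^m_{h/n}\psi(y)\,\phi(ny-i)\,dy$. The functions $\phi(n\cdot-i)$ are bounded, and their supports have length $C/n$ and bounded overlap. Hölder's inequality and Eq.(2) give the first claim.

In the second claim the sum equals $\int\psi(y)\sum_iE(i/n)\phi(ny-i)\,dy$, and Eq.(1) applies. $\square$

## 4 Interpolation and smoothness spaces

Functions on $\mathbb T=\mathbb R/\mathbb Z$ are regarded as 1-periodic. In this section $\mathcal F$ is one of the following spaces, with $0<p,q\le\infty$:

- $B^s_{p,q}(\mathbb T)$ with $s>1/p$;
- $F^s_{p,q}(\mathbb T)$ with $p<\infty$ and $s>\max(1/p,1/q)$.

Such a space embeds in the Hölder class $C^a$ for $0<a<\min(1,s-1/p)$.

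For functions $\Lambda_\ell$, $\ell\ge0$, let $\|(\Lambda_\ell)\|_{[\mathcal F]}$ be the quasi-norm of $(2^{\ell s}\Lambda_\ell)$ in $l^q(L^p(\mathbb T))$ in the Besov case, and in $L^p(\mathbb T;l^q)$ in the other case. Put
$$\operatorname{osc}_m(f,x,\delta)=\inf_{\deg P<m}\ \sup_{|y-x|\le\delta}|f(y)-P(y)|.$$
We use the characterizations by oscillations and differences [17, Theorems 3.5.1 and 3.5.3], [16, Section 2.5.12], which pass to $\mathbb T$ by localization. For an integer $m>s$, a fixed $K>0$ and continuous $f,g$, they give
$$\|(\operatorname{osc}_m(f,\cdot,K2^{-\ell}))\|_{[\mathcal F]}\le C\|f\|_{\mathcal F},\tag{7}$$
$$\|g\|_{B^s_{p,q}}\le C\|g\|_\infty+C\Big\|\Big(2^{is}\sup_{|\delta|\le2^{-i}}\|\Delta^m_\delta g\|_p\Big)_{i\ge0}\Big\|_{l^q},\tag{8}$$
$$\|g\|_{F^s_{p,q}}\le C\|g\|_\infty+C\Big\|\Big(2^{is}\sup_{|\delta|\le2^{-i}}|\Delta^m_\delta g|\Big)_{i\ge0}\Big\|_{L^p(l^q)}.\tag{9}$$

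Let $1\le h\le N'$ be integers and $\delta=h/N'$. For $x\in[k/N',(k+1)/N']$ we have $|\Delta_\delta^mg(k/N')|\le2^m\operatorname{osc}_m(g,x,m\delta)$. Hence Eq.(7) implies the sampling inequality
$$\Big(\frac1{N'}\sum_{k=0}^{N'-1}|\Delta^m_\delta g(k/N')|^p\Big)^{1/p}\le C\delta^s\|g\|_{B^s_{p,q}},\tag{10}$$
with a maximum on the left if $p=\infty$.

Set $r=D+2$. Fix a Deslauriers–Dubuc fundamental function $\Theta$ [6] of such high order that it lies in $C^r$ and reproduces polynomials of degree less than $r$. It has compact support and $\Theta(k)=\delta_{0,k}$. A sequence $A$ on $\mathbb Z$ is interpolated at the points $k/N$ by
$$\mathcal IA(x)=\sum_kA_k\Theta(Nx-k).$$

**Lemma 4.1** *Let $1\le\rho\le\infty$ and $0<\kappa\le r$. If $\|\Delta_h^rA\|_{l^\rho}\le\lambda n^{1/\rho}(h/n)^\kappa$ for $1\le h\le n$, then*
$$\|\Delta_\delta^{2r}\mathcal IA\|_{L^\rho(\mathbb R)}\le C\lambda2^{-\ell/\rho}(2^\ell|\delta|)^\kappa\qquad(|\delta|\le2^{-\ell}).$$

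**Proof:** We may take $\delta=h/N+\delta'$ with $0\le h\le n$ and $0\le\delta'<1/N$. Then $\Delta_\delta$ is the sum of $\Delta_{\delta'}$ and a translate of $\Delta_{h/N}$. Each term in the binomial expansion of $\Delta_\delta^{2r}$ contains one of these two at least $r$ times. It therefore suffices to bound $\Delta^r_{h/N}\mathcal IA$ and $\Delta^r_{\delta'}\mathcal IA$.

The first equals $\mathcal I\Delta_h^rA$, and its norm is at most $CN^{-1/\rho}\|\Delta^r_hA\|_{l^\rho}$.

For the second, subtract from $A$ the polynomial of degree less than $r$ that interpolates it at $r$ consecutive integers near $Nx$. This shows
$$|(\mathcal IA)^{(r)}(x)|\le CN^r\max_{|k-Nx|\le C}|\Delta_1^rA_k|.$$
Hence its norm is at most $C(N\delta')^rN^{-1/\rho}\|\Delta_1^rA\|_{l^\rho}\le C\lambda2^{-\ell/\rho}(N\delta'/n)^\kappa$. Both $h/n$ and $N\delta'/n$ are at most $2^\ell\delta$. $\square$

The next lemma is a standard atomic synthesis estimate, in the form we need.

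**Lemma 4.2** *Let $s<\kappa\le r$. Put $\rho=\max(1,p)$ in the Besov case and $\rho=\infty$ in the other case. For $0\le\ell<J$ let $G_\ell=\sum_{\nu\in\mathbb Z}a_{\ell,\nu}$ be 1-periodic, where $a_{\ell,\nu}$ is continuous and supported within $K2^{-\ell}$ of $\nu2^{-\ell}$. Suppose that*
$$\|a_{\ell,\nu}\|_\infty\le\lambda_{\ell,\nu},\qquad\|\Delta_\delta^{2r}a_{\ell,\nu}\|_\rho\le\lambda_{\ell,\nu}2^{-\ell/\rho}(2^\ell|\delta|)^\kappa\quad(|\delta|\le2^{-\ell}),$$
*where $\lambda_{\ell,\nu}$ is $2^\ell$-periodic in $\nu$. Let $\Lambda_\ell=\lambda_{\ell,\nu}$ on $[\nu2^{-\ell},(\nu+1)2^{-\ell})$. Then $\|\sum_\ell G_\ell\|_{\mathcal F}\le C\|(\Lambda_\ell)\|_{[\mathcal F]}$.*

**Proof:** We have $\|G_\ell\|_\infty\le C2^{\ell/p}\|\Lambda_\ell\|_p$. Since $s>1/p$, the sum of these norms has the required bound.

In the Besov case, bounded overlap and Hölder's inequality on each support give
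$$\sup_{|\delta|\le2^{-i}}\|\Delta_\delta^{2r}G_\ell\|_p\le C\min(1,2^{(\ell-i)\kappa})\|\Lambda_\ell\|_p.$$
After multiplication by $2^{is}$, the right side is at most $C2^{-c|i-\ell|}2^{\ell s}\|\Lambda_\ell\|_p$. Sum over $\ell$ and use Eq.(8).

In the other case choose $1/s<b<\min(p,q)$, and let $\mathcal M$ be the Hardy–Littlewood maximal operator. If $|\nu2^{-\ell}-x|\le C2^{-\min(i,\ell)}$, then $\lambda_{\ell,\nu}^b\le C2^{(\ell-i)_+}\mathcal M\Lambda_\ell^b(x)$. Use the difference bound for $i\ge\ell$ and the sup bound for $i<\ell$ to obtain
$$2^{is}\sup_{|\delta|\le2^{-i}}|\Delta_\delta^{2r}G_\ell(x)|\le C2^{-c|i-\ell|}2^{\ell s}\big(\mathcal M\Lambda_\ell^b(x)\big)^{1/b},$$
with $c=\min(\kappa-s,s-1/b)$. Sum over $\ell$. Then apply Eq.(9) and the Fefferman–Stein theorem [9], by which $\mathcal M$ is bounded on $L^{p/b}(l^{q/b})$. $\square$

## 5 Soft-thresholding of the redundant coefficients

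### 5.1 The size of the transformed noise

Let $f\in C(\mathbb T)$ and fix $\sigma>0$. We observe
$$d_k=f_k+\sigma z_k,\qquad f_k=f(k/N),\qquad 0\le k<N,$$
where the $z_k$ are independent $N(0,1)$ variables. Let $\eta_\tau(y)=\operatorname{sgn}(y)(|y|-\tau)_+$ and $t=t_N>0$. Thresholding all coefficients at $\sigma t$ and inverting by Eq.(6) gives the estimate
$$\hat f=\eta_{\sigma t/\sqrt N}(\bar d)+\sum_{j=1}^J2^{-j}R_j^T\eta_{\sigma t}(R_jd).\tag{11}$$
With $\mathbf f=(f_k)$, the $j$-th term equals $\gamma^{(j)}*\eta_{\tau_j}(u_j+w_j)$, where
$$u_j=n^{-1/2}R_j\mathbf f,\qquad w_j=\sigma n^{-1/2}R_jz,\qquad\tau_j=\sigma tn^{-1/2}.\tag{12}$$
We shall use the shrinkage inequalities behind [7]:
$$|w|\le\tau\quad\Longrightarrow\quad|\eta_\tau(u+w)|\le|u|\ \text{ and }\ |\eta_\tau(u+w)-u|\le\min(|u|,2\tau).\tag{13}$$

Put $\psi^{j,k}(x)=n^{-1/2}\psi((x-k)/n)=n^{1/2}\sum_i\gamma_i\phi(x-k-i)$. As in [2, Lemma 6.2], orthonormality of the translates of $\phi$ gives
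$$\operatorname{Cov}(R_jz(k),R_{j'}z(k'))=\sum_{m\in\mathbb Z}\langle\psi^{j,k},\psi^{j',k'+mN}\rangle.\tag{14}$$
In particular each $R_jz(k)$ is $N(0,1)$. Periodization increases the $l^2$ norm of a sequence of length $O(N)$ by at most a constant factor. So Lemma 3.1 gives, for 2-admissible $\beta$ and $1\le h\le n$,
$$\operatorname{Var}\big(\Delta_h^mR_jz(k)\big)^{1/2}\le C(h/n)^{\min(\beta,m)}.\tag{15}$$

**Lemma 5.1** *For $0<\beta<\omega/2$, $y>0$ and $1\le j\le J$,*
$$P\{\|R_jz\|_\infty>y\}\le CN2^{-j\beta}e^{-y^2/2}.$$

**Proof:** Write $\xi_k=R_jz(k)$, and let $\Gamma$ be the correlation of $\xi_0$ and $\xi_1$. If $\max_k\xi_k>y$, then either $\xi_0>y$, or $\xi_k\le y<\xi_{k+1}$ for some $0\le k<N$.

The derivative of a bivariate normal distribution function with respect to the correlation is the density [14]. Hence
$$P\{\xi_0\le y<\xi_1\}=\frac1{2\pi}\int_\Gamma^1\frac{e^{-y^2/(1+x)}}{\sqrt{1-x^2}}\,dx\le\frac{\arccos\Gamma}{2\pi}e^{-y^2/2}.$$
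By Eq.(15), $\arccos\Gamma\le C\sqrt{1-\Gamma}\le C2^{-j\beta}$. The claim follows by symmetry, since $N2^{-j\beta}\ge1$. $\square$

Let $Q(t)=P\{z_0>t\}$, and put
$$M_N=\max\Big\{\sqrt N|\bar z|,\ \max_j\|R_jz\|_\infty\Big\},\qquad L_N=\omega^{-1}\log_2\log N.$$

**Theorem 5.1** *If $2NL_NQ(t_N)\to\mu\in[0,\infty]$, then $P\{M_N\le t_N\}\to e^{-\mu}$. The same holds along subsequences. In particular, $P\{M_N\le t_N\}\to1$ if and only if*
$$N\log\log N\cdot Q(t_N)\to0.\tag{16}$$

**Proof:** By monotonicity in $t$ we may assume $0<\mu<\infty$. Then $t^2\sim2\log N$ and $Ne^{-t^2/2}=O(\sqrt{\log N})$. The single variable $\sqrt N\bar z$ is negligible. Fix $0<\delta<1$ and divide the levels into three groups.

1. *Levels $j\le(1-\delta)L_N$.* Let $W$ count the pairs $(j,k)$ with $|R_jz(k)|>t$. Then $EW\to(1-\delta)\mu$.

   For large $N$, each variable is independent of the family of all others outside a neighbourhood of at most $\log N$ indices, and the sum in Eq.(14) has at most one nonzero term. By Lemma 2.1, the correlation $\Gamma$ of two distinct variables satisfies $1-|\Gamma|\ge c(\log N)^{\delta-1}$. If both exceed $t$ in modulus, then their sum or their difference exceeds $2t$ in modulus. This has probability at most
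   $$4e^{-t^2/(1+|\Gamma|)}\le4e^{-t^2/2}e^{-t^2(1-|\Gamma|)/4}\le4e^{-t^2/2}e^{-c(\log N)^\delta}.$$

   For indicators with such neighbourhoods, [1, Theorem 1] gives $|P\{W=0\}-e^{-EW}|\le b_1+b_2$. Here $b_1$ is the sum of the products of the two probabilities over all neighbouring pairs, including equal indices. The term $b_2$ is the sum of the joint probabilities over distinct neighbouring pairs. In our case
   $$b_1=O(Q(t)\log N),\qquad b_2=O\big((\log N)^2e^{-c(\log N)^\delta}\big).$$
   So $P\{W=0\}\to e^{-(1-\delta)\mu}$.

2. *Levels $(1-\delta)L_N<j\le(1+\delta)L_N$.* By the union bound, an exceedance has probability at most $2\delta\mu+o(1)$.

3. *Levels $j>(1+\delta)L_N$.* By Lemma 5.1, an exceedance has probability at most $C(\log N)^{1/2-(1+\delta)\beta/\omega}$. This tends to zero if $\beta$ is close to $\omega/2$.

Letting $\delta\to0$ completes the proof. $\square$

**Remark:** Condition (16) holds for $t_N^2=2\log N-b\log\log N$ with any $b<1$, and so for $t_N=\sqrt{2\log N}$. It implies $t_N^2\ge(2-o(1))\log N$.

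### 5.2 The smoothness theorem

**Lemma 5.2** *For every finitely supported real sequence $Y$ and every $h\ge1$,*
$$\|\Delta_h^2(Y_+)\|_{l^1}\le2\|\Delta_h^2Y\|_{l^1}.$$

**Proof:** If $Y(k+h)>0$, then $\Delta_h^2(Y_+)(k)\ge\Delta_h^2Y(k)$. Otherwise $\Delta_h^2(Y_+)(k)\ge0$. So the negative part of $\Delta_h^2(Y_+)$ is at most $|\Delta_h^2Y|$. Since $\Delta^2_h(Y_+)$ has sum zero, its $l^1$ norm is twice that of its negative part. $\square$

Let $\Omega_N$ be the event that
$$|\Delta_h^mR_jz(k)|\le3\sqrt{\log N}\ \operatorname{Var}\big(\Delta_h^mR_jz(k)\big)^{1/2}$$
for $m=1,2$, all $j$ and $k$, and $1\le h\le2^j$. There are at most $4N^2$ conditions, each failing with probability at most $2N^{-9/2}$. Hence $P(\Omega_N)\to1$.

Fix a nonnegative $\chi\in C_c^\infty(-1,1)$ with $\sum_\nu\chi(\cdot-\nu)=1$. At level $j$ put
$$\chi_\nu(k)=\chi(k/n-\nu),\qquad v=\eta_{\tau_j}(u_j+w_j),\qquad A_\nu=\gamma*(\chi_\nu v).$$
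Then $\sum_{\nu\in\mathbb Z}A_\nu$ is the $j$-th term of Eq.(11), and $A_\nu$ is supported within $2Dn$ of $\nu n$. The next lemma contains the gain in smoothness.

**Lemma 5.3** *Let $1\le\rho\le\infty$, $0<\kappa<s^*(\rho)$, $0<\epsilon<1$ and $t\ge\sqrt{\log N}$. Suppose that $\Omega_N$ occurs and that $\|R_jz\|_\infty\le(1-\epsilon)t$. Put*
$$\lambda=\epsilon^{-1}\operatorname{osc}_D\big(f,\nu2^{-\ell},(2D+4)2^{-\ell}\big).$$
*Then, with $C$ depending only on $\psi,\rho,\kappa$,*
$$\|A_\nu\|_{l^\infty}\le C\lambda,\qquad\|\Delta_h^rA_\nu\|_{l^\rho}\le C\lambda n^{1/\rho}(h/n)^\kappa\quad(1\le h\le n).$$

**Proof:** By Eq.(3) we can write $\kappa=\beta+\beta'$ in one of two ways:

(a) $0<\beta<\min(2,\alpha_2)$ and $\beta'$ is $\rho$-admissible;

(b) $0<\beta<\min(1,\alpha_2)$ and $\beta'$ is 1-admissible.

In both cases $\beta'<D$, and $\beta$ is 1-admissible and 2-admissible. We drop the index $j$. Let $m\in\{0,1,2\}$, $1\le h\le n$ and $|k-\nu n|\le3n$.

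*The signal.* In forming $u$ we may subtract from $f$ any polynomial of degree less than $D$. The $l^1$ bound of Lemma 3.1 therefore gives
$$|\Delta_h^mu(k)|\le C\epsilon\lambda(h/n)^{\min(\beta,m)}.\tag{17}$$

*The noise.* If $\chi_\nu v\equiv0$ there is nothing to prove. Otherwise $|u+w|>\tau$ at some point of the support of $\chi_\nu$. There $|u|>\epsilon\tau$, so Eq.(17) shows that $\tau\le C\lambda$. By Eq.(15), the definition of $\Omega_N$ and $|w|\le\tau$,
$$|\Delta_h^mw(k)|\le C\tau(h/n)^{\min(\beta,m)}\le C\lambda(h/n)^{\min(\beta,m)}.\tag{18}$$

*The thresholded coefficients.* Put $Y^\pm=\chi_\nu\cdot(\pm(u+w)-\tau)$. Since $\chi_\nu\ge0$,
$$\chi_\nu v=(Y^+)_+-(Y^-)_+.$$
We have $\|\Delta_h^m\chi_\nu\|_{l^\infty}\le C(h/n)^m$. The product rule for differences and Eqs.(17), (18) thus give
$$\|\Delta_h^mY^\pm\|_{l^\infty}\le C\lambda(h/n)^{\min(\beta,m)}.$$
These sequences have supports of size $O(n)$. By the Lipschitz continuity of the positive part and by Lemma 5.2,
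$$\|\chi_\nu v\|_{l^\infty}\le C\lambda,\qquad\|\Delta_h(\chi_\nu v)\|_{l^\infty}\le C\lambda(h/n)^{\min(\beta,1)},$$
$$\|\Delta_h^2(\chi_\nu v)\|_{l^1}\le C\lambda n(h/n)^\beta.$$

*The reconstruction.* The first of these estimates bounds $\|A_\nu\|_{l^\infty}$. In case (a), Young's inequality and Lemma 3.1 give
$$\|\Delta_h^rA_\nu\|_{l^\rho}\le\|\Delta_h^D\gamma\|_{l^\rho}\,\|\Delta_h^2(\chi_\nu v)\|_{l^1}\le C\lambda n^{1/\rho}(h/n)^{\beta'+\beta}.$$
In case (b) they give
$$\|\Delta_h^rA_\nu\|_{l^\infty}\le\|\Delta_h^{D+1}\gamma\|_{l^1}\,\|\Delta_h(\chi_\nu v)\|_{l^\infty}\le C\lambda(h/n)^{\beta'+\beta},$$
and the support of $\Delta_h^rA_\nu$ has size $O(n)$. $\square$

Let $\mathcal S$ be the scale consisting of the following spaces, with $0<p,q\le\infty$:

- $B^s_{p,q}(\mathbb T)$ with $1/p<s<s^*(\max(1,p))$;
- $F^s_{p,q}(\mathbb T)$ with $p<\infty$ and $\max(1/p,1/q)<s<s^*(\infty)$.

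**Theorem 5.2** *Let $g^*=\mathcal I\hat f$ be the interpolation of the estimate in Eq.(11).*

1. *If $t_N$ satisfies (16), then for every $f\in C(\mathbb T)$*
$$P\{\|g^*\|_{\mathcal F}\le C_{\mathcal F}\|f\|_{\mathcal F}\ \ \forall\,\mathcal F\in\mathcal S\}\to1\qquad(N\to\infty).\tag{19}$$
*The constant $C_{\mathcal F}$ depends only on $\mathcal F$, the wavelet and the fixed function $\Theta$.*
2. *If $\liminf t_N/\sqrt{2\log N}>1$, the inequalities hold for all $f$ simultaneously, on events that do not depend on $f$ and whose probability tends to 1. The constants then also depend on this lower limit.*
3. *If (16) fails, then Eq.(19) fails for $f=0$, for every choice of interpolation.*

**Proof:** We begin with a deterministic estimate. Suppose that $t\ge\sqrt{\log N}$, that $\Omega_N$ occurs and that $M_N\le t$. Suppose also that every level $j$ satisfies
$$\eta_{\sigma t}(R_jd)=0\qquad\text{or}\qquad\|R_jz\|_\infty\le(1-\epsilon)t.\tag{20}$$
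Given $\mathcal F\in\mathcal S$, take $\rho$ as in Lemma 4.2 and choose $s<\kappa<s^*(\rho)$. By Lemmas 5.3 and 4.1, the functions $a_{\ell,\nu}=\mathcal IA_\nu$ satisfy the hypotheses of Lemma 4.2 with
$$\Lambda_\ell\le C\epsilon^{-1}\operatorname{osc}_D(f,\cdot,(2D+5)2^{-\ell}).$$
By Eq.(13), the constant term of Eq.(11) is at most $\|f\|_\infty$ in modulus. Since $s<D$, Eq.(7) applies with $m=D$, and we obtain
$$\|g^*\|_{\mathcal F}\le C(\mathcal F,\psi)\,\epsilon^{-1}\|f\|_{\mathcal F}\qquad\forall\,\mathcal F\in\mathcal S.\tag{21}$$

*Part 2.* By Theorem 5.1, with probability tending to 1 we have $M_N\le\sqrt{2\log N}\le(1-\epsilon)t$ for a fixed $\epsilon>0$. So Eq.(21) applies to every $f$.

*Part 1.* We may assume that $f$ belongs to some space in $\mathcal S$. Let $2a$ be the supremum of $\min(1,s-1/p)$ over the spaces in $\mathcal S$ that contain $f$. Then $0<a\le1/2$ and $f\in C^a$. Put $\theta=a/2$. We verify Eq.(20) with $\epsilon=\theta/7$.

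First let $j\le\theta J$. The filter has sum zero, so
$$\|R_j\mathbf f\|_\infty\le C_fn^{1/2}(n/N)^a\le C_fN^{-a/2}.$$
The threshold $t'=t-(\log N)^{-1/2}$ again satisfies (16). Indeed, $Q(t')\le CQ(t)$ if $t\le3\sqrt{\log N}$, and $Q(t')\le N^{-2}$ otherwise. Thus $M_N\le t'$ with probability tending to 1. On this event, for large $N$, all levels $j\le\theta J$ are thresholded to zero.

For the remaining levels use Lemma 5.1 with $\beta=1/3$. Since $t^2\ge(2-o(1))\log N$,
$$\sum_{j>\theta J}P\{\|R_jz\|_\infty>(1-\theta/7)t\}\le CN^{1-\theta/3}N^{-(1-2\theta/7)+o(1)}\to0.$$

Hence Eq.(21) holds with probability tending to 1. For every $\mathcal F\in\mathcal S$ containing $f$ we have $\epsilon^{-1}\le28/\min(1,s-1/p)$. The constant therefore does not depend on $f$.

*Part 3.* For $f=0$, Eq.(19) requires $P\{\hat f=0\}\to1$. By Eq.(11), $\langle\hat f,d\rangle$ is a sum of positive multiples of the numbers $y\,\eta_{\sigma t}(y)\ge0$, where $y$ runs through the coefficients of $d$. So $\hat f=0$ if and only if $M_N\le t$. Now apply Theorem 5.1. $\square$

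The bound in Eq.(4) has an informal explanation. Soft-thresholding creates corners in the coefficients, viewed as functions of the shift. The reconstruction turns each corner into a second primitive of $\psi$, which has smoothness $\alpha_p+2$. The bound $D$ has a different cause: noise passes through wherever the signal keeps a coefficient above the threshold. The next section proves that both obstructions occur.

## 6 Limits of the smoothness estimate

Fix $1\le p\le\infty$ and $0<q\le\infty$. The least norm that any interpolation of the estimate can achieve is
$$X_N=\inf\{\|g\|_{B^s_{p,q}}:\ g(k/N)=\hat f_k\ \text{for all }k\}.$$

**Theorem 6.1** *Let $t_N=O(\sqrt{\log N})$ satisfy (16).*

1. *If $s>D$, then $X_N\to\infty$ in probability for every nonconstant $f\in C^\infty(\mathbb T)$.*
2. *If $s>\alpha_p+2$, there is a function $f\in B^s_{p,q}(\mathbb T)$ for which $X_N\to\infty$ in probability along a subsequence.*

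Throughout this section $m>s$ is a fixed integer.

**Proof of part 1:** By Taylor's formula and Lemma 3.1, as $n\to\infty$ and $n/N\to0$,
$$R_j\mathbf f(k)=n^{1/2}(n/N)^D\Big(\frac{f^{(D)}(k/N)}{D!}\int y^D\psi(y)\,dy+o(1)\Big)$$
uniformly in $k$. So there are an interval $I$ and $c_0>0$ with $|R_j\mathbf f(k)|\ge c_0n^{1/2}(n/N)^D$ for $k/N\in I$. Take the smallest $j$ for which this lower bound is at least $2\sigma t$, and put $H=N/n$. Then
$$n^{1/2}H^{-D}\asymp t,\qquad H\asymp(N/t^2)^{1/(2D+1)}.$$

Let $E=\Delta_1^m\chi$, and let $e$ be the sequence $E(\cdot/n)$ normalized in $l^2$. By Lemma 3.1 and convergence of Riemann sums,
$$n^{-1}\|R_je\|_{l^2}^2\to\|E\|_2^{-2}\int\Big|\int\psi(x)E(y+x)\,dx\Big|^2dy.$$
The limit is positive, because $\hat\psi$ and $\hat E$ are nonzero entire functions.

Choose $K\asymp H$ translates $e_1,\dots,e_K$ of $e$, spaced a large fixed multiple of $n$ apart. We can arrange that they are orthonormal and that the $R_je_i$ have disjoint supports inside $NI$. Obtain $z'$ from $z$ by replacing the coordinates $\langle z,e_i\rangle$ with independent copies. Then $z-z'=\sum_i\zeta_ie_i$ with independent $N(0,2)$ variables $\zeta_i$. Primes will denote the quantities computed from $z'$.

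With probability tending to 1 we have
$$M_N\le t,\qquad M_N'\le t,\qquad\sum_i\zeta_i^2\ge K,\qquad\max_i|\zeta_i|\le C\sqrt{\log N}.$$
On this event, for $k/N\in I$, the numbers $R_jd(k)$ and $R_jd'(k)$ have the same sign and modulus at least $\sigma t$. Thresholding therefore preserves their difference.

The function $\eta_{\sigma t}$ is nondecreasing, so every coefficient in Eq.(11) contributes nonnegatively to $\langle\hat f-\hat f',z-z'\rangle$. Keeping only level $j$ and $k/N\in I$, we get
$$\langle\hat f-\hat f',z-z'\rangle\ge\frac\sigma n\sum_i\zeta_i^2\|R_je_i\|_{l^2}^2\ge cH.$$

On the other hand, let $g$ interpolate $\hat f$. Summation by parts and Eq.(10) give
$$\sum_i|\langle\hat f,e_i\rangle|\le Cn^{-1/2}\sum_{k=0}^{N-1}|\Delta_{1/H}^mg(k/N)|\le Cn^{1/2}H^{1-s}\|g\|_{B^s_{p,q}}.$$
The same bound holds for $\hat f'$. Hence, with probability tending to 1,
$$X_N+X_N'\ge\frac{cH^s}{\sqrt{n\log N}}\ge\frac{cH^{s-D}}{\log N}\to\infty.$$

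Given the component of $z$ orthogonal to all $e_i$, the variables $X_N$ and $X_N'$ are independent and identically distributed. By Jensen's inequality, for every $B$,
$$P\{X_N\le B\}^2\le P\{X_N\le B,\ X_N'\le B\}\to0.\qquad\square$$

For part 2 we construct a profile that exceeds the threshold at only one scale. For $f_0\in C_c^\infty(\mathbb R)$ and $i\in\mathbb Z$ put
$$U_i(y)=\int\psi(x)f_0(y+2^{-i}x)\,dx.$$

**Lemma 6.1** *There is $f_0\in C_c^\infty(\mathbb R)$ such that $|U_i|\le2^{i/2}$ for all $i\ne0$, and such that $V=\psi*\eta_1(U_0)$ does not belong to $B^s_{p,\infty}(\mathbb R)$ for any $s>\alpha_p+2$.*

**Proof:** Note that $2^{-i/2}U_i(y)=\langle f_0,2^{i/2}\psi(2^i(\cdot-y))\rangle$. Start with a test function whose $L^2$ distance from $\psi$ is less than $(1-\Gamma_*)/2$. For this function, Lemma 2.1 gives
$$U_0(0)>\frac{1+\Gamma_*}2>2^{-i/2}|U_i(y)|\qquad(i\ne0,\ y\in\mathbb R).$$
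By Sard's theorem there is $b$ with $(1+\Gamma_*)/2<b<U_0(0)$ such that $\pm b$ are regular values of $U_0$. Divide the test function by $b$ to obtain $f_0$. The first claim then holds, and
$$(\eta_1(U_0))''=\nu+W,\qquad W=1_{\{|U_0|>1\}}U_0''.$$
Here $\nu$ is a nonzero finite combination of point masses, and $W$ has compact support and bounded variation.

Suppose that $V\in B^s_{p,\infty}$ with $s>\alpha_p+2$. Choose $\alpha_p<\beta<\min(s-2,\alpha_p+1)$. Since $W'$ is a finite measure and $\psi\in B^{\beta-1}_{p,\infty}$, we have $\psi*W\in B^\beta_{p,\infty}$. Hence $\psi*\nu=V''-\psi*W\in B^\beta_{p,\infty}$.

Up to a translation and a nonzero factor, $\nu=\delta_0-\nu_1$ with $\nu_1$ supported in $[c,\infty)$ for some $c>0$. It follows that, for every $K$,
$$\psi-\psi*\nu_1^{*K}=\psi*(\delta_0-\nu_1)*\sum_{k=0}^{K-1}\nu_1^{*k}\in B^\beta_{p,\infty}.$$
For large $K$ the two terms on the left have disjoint compact supports. A smooth cutoff gives $\psi\in B^\beta_{p,\infty}$, which contradicts $\beta>\alpha_p$. $\square$

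**Lemma 6.2** *Assume (16). Fix a dyadic rational $x_0$ and an open interval $I\subset(0,1)$ containing it. Let $l=l(N)$ be integers with $l\to\infty$ and $J-l\to\infty$, and put $a=\sigma t2^{(l-J)/2}$. Suppose that $f(x)=af_0(2^l(x-x_0))$ on $I$, with $f_0$ from Lemma 6.1. Then, for every dyadic rational $y$,*
$$a^{-1}\hat f_{k_0}\to V(y)\quad\text{in probability},\qquad k_0=N(x_0+2^{-l}y).$$
*The convergence is uniform with respect to the values of $f$ outside $I$.*

**Proof:** We work on the event $M_N\le t$. By Eqs.(6), (11) and (13),
$$\hat f-\mathbf f=\sum_j\gamma^{(j)}*\big(\eta_{\tau_j}(u_j+w_j)-u_j\big)+O(a2^{-l/2}).$$
Write $j=J-l-i$, so that $\tau_j=a2^{i/2}$, and fix a large $K$.

By Eq.(13), the terms with $i<-K$ have sum $O(a2^{-K/2})$, whatever $f$ is.

For large $N$, the terms with $i\ge-K$, evaluated at $k_0$, involve only samples in $I$. There $|u_j|\le Ca2^{-i}$, because $f_0$ is Lipschitz. By Eq.(13), the terms with $i>K$ have sum $O(a2^{-K})$.

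Now fix $i$ with $|i|\le K$. Since $E|w_j(k)|\le a2^{i/2}/t$ and $\eta_{\tau_j}$ is 1-Lipschitz, omitting $w_j$ changes the term by $o(a)$ in probability. Applying Lemma 3.1(2) twice, we see that the term divided by $a$ tends in probability to
$$\int\psi(x)\big(\eta_{2^{i/2}}(U_i)-U_i\big)(y-2^{-i}x)\,dx.$$

Let $K\to\infty$. By Lemma 6.1, the thresholded parts of these limits sum to $V(y)$. By Eq.(1) and Fourier inversion, the linear parts sum to $-f_0(y)$. Finally, $f(k_0/N)=af_0(y)$. None of the error bounds involves the values of $f$ outside $I$. $\square$

**Proof of Theorem 6.1, part 2:** The function $V$ is continuous, has compact support and is not in $B^s_{p,\infty}$. For each $i\ge1$ there is therefore a dyadic rational $\delta\in(0,1)$ with $\|\Delta_\delta^mV\|_p>4^i\delta^s$. Passing to a Riemann sum, we find an integer $K$ with $\delta\in2^{-K}\mathbb Z$ and a finite set $Y\subset2^{-K}\mathbb Z$ such that
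$$\Big(2^{-K}\sum_{y\in Y}|\Delta_\delta^mV(y)|^p\Big)^{1/p}>4^i\delta^s.\tag{22}$$

Let $x_i=2^{-i}$ and $I_i=(x_i-2^{-i-2},x_i+2^{-i-2})$. These intervals are disjoint. For given $N$, let $l$ be the largest integer for which
$$a2^{l(s-1/p)}\le2^{-i},\qquad a=\sigma t2^{(l-J)/2}.$$
Then $a2^{l(s-1/p)}\ge2^{-i-s-1}$. Since $t\asymp\sqrt{\log N}$, both $l$ and $J-l$ tend to infinity with $N$.

Using Lemma 6.2, choose $N=N_i>N_{i-1}$ so large that the following hold.

- The function $b_i(x)=af_0(2^l(x-x_i))$ is supported in $I_i$.
- The points $x_i+2^{-l}y$, $y\in Y$, lie in $I_i$ and on the grid of mesh $2^{-l-K}\ge1/N$.
- For every signal equal to $b_i$ on $I_i$, with probability at least $1-1/i$, Eq.(22) remains true when $V(y)$ is replaced by $a^{-1}\hat f_{N(x_i+2^{-l}y)}$.

Let $f=\sum_ib_i$, extended periodically. By scaling,
$$\|b_i\|_{B^s_{p,q}}\le Ca2^{l(s-1/p)}\le C2^{-i},$$
so $f\in B^s_{p,q}(\mathbb T)$. Apply Eq.(10) with $N'=2^{l+K}$ and step $2^{-l}\delta$ to any interpolation of $\hat f$. With probability at least $1-1/i$ we obtain
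$$X_{N_i}\ge c\,4^ia2^{l(s-1/p)}\ge c\,2^i.\qquad\square$$

Combining Theorems 5.2 and 6.1 with Eq.(4) gives the critical index.

**Corollary 6.1** *Let $D\ne3,4$, $1\le p\le\infty$ and $0<q\le\infty$, and let $t_N=O(\sqrt{\log N})$ satisfy (16). The smoothness estimate holds in $B^s_{p,q}(\mathbb T)$ for $1/p<s<\min(D,\alpha_p+2)$. For $s>\min(D,\alpha_p+2)$ it fails for some $f\in B^s_{p,q}(\mathbb T)$, under every interpolation.*

For $p=2$ the bounds compare as follows. The general range in [2] ends at or below $\alpha_2$.

| $D$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $\alpha_2$ | 0.5 | 1 | 1.41… | 1.77… | 2.09… | 2.38… |
| critical index | 1 | 2 | in $[2.83,\ 3]$ | in $[3.55,\ 3.78]$ | 4.09… | 4.38… |

## 7 Concluding remarks

The second range in [2, Theorem 6.4] is $s<\min(Reg(\Phi),2D-1)$, where $\Phi$ is the autocorrelation function of $\phi$. It is stated under the assumption that all wavelet coefficients are removed. Since $\hat\Phi=|\hat\phi|^2$, we have $Reg(\Phi)\ge2\alpha_2-1$. Theorem 6.1 with $p=2$ therefore shows that, at full depth, this assumption cannot be dropped once $\alpha_2>3$, which is the case for all large $D$.

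Several cases are not settled here. For $D=3,4$ the noise coefficients have fewer than two derivatives in the shift variable, and we have only located the critical index between $s^*(p)$ and $\min(D,\alpha_p+2)$. We have not decided what happens at the critical index itself, nor whether our ranges are optimal for $p<1$ and for Triebel–Lizorkin spaces. Triebel–Lizorkin spaces with $s\le1/q$ and boundary-corrected transforms on an interval are not treated.
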